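# Optimizing Active Cyber Defense over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active cyber defense, the defender spreads "white" worms that clean up compromised computers. Lu, Xu and Yi proposed a threshold rule for the optimal infinite-horizon use of this defense against an attacker of fixed power. They assumed a well-mixed population and a linear recovery cost, and left networks and nonlinear costs open. We correct their rule and extend it in both directions, in the mean-field network model. We assume that the attack power lies strictly between the defender's extremes, that the recovery cost is smooth, and that the detection cost avoids a null set (a single value for their linear cost). On sufficiently good expanders, with a cost that depends on the average security level, a threshold rule is exactly optimal from every non-absorbing initial state and switches at most once. The required expansion does not depend on the network size. On every strongly connected network, each optimal control either is eventually switched off, or steers all nodes exponentially fast to one of finitely many levels that do not depend on the network.

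## 1 Introduction

Malware benefits from network connectivity, because every compromised computer can attack its neighbors. Active cyber defense gives the defender the same benefit by letting secure computers clean their neighbors [2, 3]. Stronger defense tools cost more, so the defender must decide when they are worth using.

Lu, Xu and Yi [1] posed this question as a discounted optimal control problem for the secure portion $i_B$ of a well-mixed population. Their main theorem [1, Theorem 1] concerns a linear recovery cost. It prescribes full effort between two levels $i_1<i_2$, minimal effort outside them, and holding the state at either level. Their open problems include nonlinear costs and explicit network structures.

On a network, one control must steer $n$ coupled variables with a nonconvex objective. The one-dimensional arguments that exclude oscillating strategies no longer apply, and it is not clear that thresholds still describe the optimal defense.

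### 1.1 Our Contributions

Our results assume that the attack power lies strictly inside the defender's range and that the recovery cost is $C^4$. They also use a regularity condition, which we prove for almost every detection cost.

First, we show that [1, Theorem 1] is not correct as stated, and we repair it (Proposition 1). Holding at $i_1$ is never optimal, and the critical cost constant $1/4$ must be replaced by an explicit smaller one. This part uses classical one-dimensional ideas.

Second, we determine all optimal controls on good expanders, when the cost depends on the average security level (Theorem 1). The thresholds become surfaces, and the control switches at most once. It is unique except on the indifference surfaces, where there are exactly two. We also compute the leading network correction to the level that the defender holds. All constants are independent of $n$, so sparse networks of large constant degree are covered.

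Third, we treat arbitrary networks and costs that depend on the individual nodes (Theorem 2). The same rule is exactly optimal whenever the nodes are nearly equally secure. On a strongly connected network, we classify the long-run behavior of every optimal control from every non-absorbing initial state.

Section 2 discusses earlier work and Section 3 gives the model. Sections 4 and 5 treat well-mixed populations and networks, and Section 6 lists what remains open. The proofs are in the appendices. We use the following notation.

| | |
|---:|:---|
| $P$, $x_v$ | network matrix; probability that node $v$ is secure |
| $\alpha_B\in[b,a]$, $\alpha_R$ | defense power; attack power |
| $\pi_B$, $u_B$ | control; the control value at which $\alpha_B=\alpha_R$ |
| $z$, $k_B$ | discount rate; detection cost |
| $f$, $f_B$ | recovery cost; its restriction to uniform states |
| $g_j$, $h_j$ | indifference levels; holding levels |
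| $\sigma$, $\operatorname{osc}$ | $\sigma(s)=1/(1+e^{-s})$; $\operatorname{osc}y=\max_v y_v-\min_v y_v$ |

## 2 Related Work

The closest work is [1], whose control and cost structure we keep. The network dynamics are those of Zheng, Lu and Xu [3] with linear power functions, and that model extends the one of Xu, Lu and Li [2]. Neither [2] nor [3] studies optimal control. Paarporn and Xu [4] optimize a static investment in active defense for a well-mixed population.

One-dimensional problems that are linear in the control are well understood. Spence and Starrett [5] studied most rapid approach paths. Sethi [6] obtained such paths, with several optimal equilibria, in a contagion model of advertising. Rapaport and Cartigny [7] characterized optimality when several singular solutions compete. Indifference points are often named after Skiba [8]. Proposition 1 applies these ideas, and we claim no novelty for its method.

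For structured populations, Eshghi et al. [9] prove time-threshold results for finite-horizon patching. Akhil, Altman and Sundaresan [10] control a multi-population epidemic through a reduced limit system. We know of no earlier exact feedback rule for active cyber defense on networks.

We borrow three standard tools: needle variations with an integral formula for the costate [11], Lie bracket computations for switching functions [12], and contraction of consensus dynamics [13]. Step 4 of Appendix B is a cone argument of the kind used in invariant manifold theory.

## 3 The Networked Active Cyber Defense Model

Let $P$ be a row-stochastic $n\times n$ matrix. For a graph, $P_{vu}=1/\deg(v)$ when $u$ is a neighbor of $v$. The state $x\in[0,1]^n$ obeys

$$\dot x_v=\alpha_B(1-x_v)(Px)_v-\alpha_Rx_v\big(1-(Px)_v\big),\qquad \alpha_B=b+\pi_B(a-b). \tag{1}$$

The states $\mathbf 0$ and $\mathbf 1$ are absorbing. We assume $0\le b<\alpha_R<a$, so that $u_B=\frac{\alpha_R-b}{a-b}\in(0,1)$. Given $z,k_B>0$, the defender chooses a measurable $\pi_B:[0,\infty)\to[0,1]$ to minimize

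$$\int_0^\infty e^{-zt}\big(f(x(t))+k_B\pi_B(t)\big)\,dt. \tag{2}$$

Here $f$ is $C^4$ on the cube, and $K$ bounds its derivatives of order at most four as multilinear forms on $(\mathbb R^n,\|\cdot\|_\infty)$. Put $f_B(i)=f(i\mathbf 1)$. Examples with $K$ independent of $n$ are $f_B(\sum_v w_vx_v)$ and $\sum_v w_vf_B(x_v)$, for any probability vector $w$.

We call $(a,b,\alpha_R,z,k_B,f_B,K)$ the *data*. The constants $\varepsilon_0$ and $C$, and those implied by $O(\cdot)$, depend only on the data. The value of $C$ may change from line to line.

Controls that agree almost everywhere are identified. Since (1) is affine in the control, the cost is jointly continuous in the initial state and the control, with the weak\* topology on controls. Hence optimal controls exist, and limits of optimal state-control pairs are optimal. Every tail of an optimal control is optimal.

On uniform states $x=i_B\mathbf 1$, system (1) becomes $\dot i_B=(\alpha_B-\alpha_R)i_B(1-i_B)$. This is the *well-mixed problem* of [1]. As in that paper, let

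$$F_B(i)=-i(1-i)(a-b)f_B'(i)-k_Bz.$$

## 4 Optimal Control in a Well-Mixed Population

Suppose $f_B(i)=1-i$ and $k_Bz<(a-b)/4$. Then $F_B$ has two roots $i_1<i_2$, and [1, Theorem 1] asserts that $\pi_B\equiv u_B$ is optimal at both. Take

$$a=1,\quad b=0,\quad \alpha_R=\tfrac12,\quad z=\tfrac1{20},\quad k_B=\tfrac52 .$$

Holding either root costs more than $k_Bu_B/z=25$, whereas $\pi_B\equiv0$ costs less than $1/z=20$. So the assertion fails, and we first need the correct well-mixed rule.

Call $h\in(0,1)$ a *holding level* if $\pi_B\equiv u_B$ is optimal from $h$ in the well-mixed problem. Call the data *regular* if, at every holding level $h$, this optimal control is unique and $F_B'(h)\ne0$.

**Proposition 1.**

(a) *With the other data fixed, the data are regular for almost every $k_B>0$.*

(b) *For regular data there are finitely many holding levels $h_1,\dots,h_r$, possibly none, and all are roots of $F_B$. There are indifference levels $g_j$, with $0<g_1<h_1<\dots<g_r<h_r<1$, such that the optimal controls of the well-mixed problem are given by*

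$$\hat\pi_B=\begin{cases}1&\text{if } g_j<i_B<h_j\text{ for some }j,\\ u_B&\text{if } i_B=h_j,\\ 0\text{ or }1&\text{if } i_B=g_j,\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

*At $g_j$ the state leaves at once, and both directions are optimal.*

(c) *Let $f_B(i)=1-i$ and $c=k_Bz/(a-b)$, and define*

$$c^*=\max_{s\in\mathbb R}\ z\int_0^\infty e^{-zt}\sigma'\big(s-(\alpha_R-b)t\big)\,dt. \tag{4}$$

*Then $c^*<1/4$, and the data are regular whenever $c\neq c^*$. If $c>c^*$, then $r=0$. If $c<c^*$, then $r=1$ and $h_1=i_2$. In that case $g_1$ is the unique level below $i_2$ at which giving up costs the same as reaching $i_2$ at full effort and holding it.*

The proof is in Appendix A. The cyber security meaning is that the marginal condition $F_B=0$ cannot tell the defender when to give up. That decision requires comparing the total costs of two strategies.

## 5 Optimal Control on Networks

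We first state what it means for rule (3) to carry over to a network.

**Definition 1.** Let the data be regular, let $\Omega$ be a forward invariant set of states, and let $I:\Omega\to(0,1)$. The *threshold law* holds on $\Omega$, with index $I$ and displacement $\delta$, if there are continuous functions $\hat g_1<\hat h_1<\dots<\hat g_r<\hat h_r$ on $\Omega$, and $\hat u_j$ on the *holding surface* $\{I=\hat h_j\}$, with the following properties.

1. The functions $\hat g_j,\hat h_j,\hat u_j$ differ from $g_j,h_j,u_B$ by at most $\delta$.
2. Every optimal control obeys (3), with $I(x),\hat g_j(x),\hat h_j(x),\hat u_j(x)$ in place of $i_B,g_j,h_j,u_B$.
3. There are exactly two optimal controls from a state with $I=\hat g_j$, and exactly one from every other state.
4. Each optimal control either vanishes identically and yields $I\to0$, or is constant (0 or 1) for a finite, possibly zero, time, after which the state stays on one holding surface.

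The displacement measures only how far the thresholds and the holding effort move. The rule itself is exactly optimal.

### 5.1 Expander Networks

Let $P$ be irreducible with stationary distribution $\mu$. Write $\langle y,y'\rangle=\sum_v\mu_vy_vy'_v$, with norm $\|\cdot\|_2$, and set

$$\bar x=\langle x,\mathbf 1\rangle,\qquad \xi=x-\bar x\mathbf 1,\qquad \rho(x)=\frac{\langle\xi,P\xi\rangle}{\bar x(1-\bar x)}.$$

On a regular graph, $\bar x$ is the expected secure portion of the nodes. For a 0/1 state on an undirected graph, $\rho(x)$ is the assortativity [14] of the labels "secure" and "compromised". We call $P$ an *$\varepsilon$-expander* if $\|Py\|_2\le\varepsilon\|y\|_2$ whenever $\langle y,\mathbf 1\rangle=0$.

The idea is as follows. The deviation $\xi$ may be large, but on an expander it has little effect on $\bar x$. Away from the holding levels, this preserves the direction of optimal motion. Near a holding level the switching function vanishes, so approximation alone says nothing. There we prove that the switching function can never leave zero, and that the states where it vanishes form a Lipschitz graph.

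**Theorem 1.** *For regular data there are $\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $P$ be an $\varepsilon$-expander of any size, and let $f(x)=f_B(\bar x)$. Then the threshold law holds on all of $[0,1]^n\setminus\{\mathbf 0,\mathbf 1\}$, with index $\bar x$ and displacement $C\varepsilon$. On each holding surface,*

$$\big|F_B(\bar x)-k_B(z+2\alpha_R)\rho(x)\big|\le C\varepsilon^2. \tag{5}$$

The proof is in Appendices B and C. The cyber security implications are the following.

- Sparse networks are covered. For fixed $D\ge3$ and $\eta>0$, a random $D$-regular graph is a $(2\sqrt{D-1}+\eta)/D$-expander with probability tending to one [15]. Hence one sufficiently large degree works as $n\to\infty$.
- Unless $\bar x$ is within $C\varepsilon$ of some $g_j$ or $h_j$, the defender can choose the optimal action without knowing which nodes are compromised.
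- Repeatedly switching the defense on and off is never optimal.
- Equation (5) replaces the condition $F_B=0$. Since $F_B'(h_j)<0$, clustered compromise ($\rho>0$) lowers the level that is worth holding, to first order.

Some restriction on the network is necessary. Take $f=1-\bar x$ on two nodes with $P_{12}=P_{21}=\tau$, and start at $(1,0)$. This state is stationary when $\tau=0$. So as $\tau\to0$, the recovery cost tends to $1/(2z)$ uniformly over controls, and the discounted effort of an optimal control tends to zero. On the other hand, for small $k_B$ the control $\pi_B\equiv1$ beats $\pi_B\equiv0$ at $i_B=1/2$, so $g_1<1/2<h_1$. A threshold law with small displacement would then demand full effort for a time that is bounded below.

### 5.2 Arbitrary Networks

For $x\in(0,1)^n$, let $s_v=\sigma^{-1}(x_v)$ be the log-odds that node $v$ is secure.

**Theorem 2.** *For regular data there are $\varepsilon_0,C>0$ such that the following holds for every $n$, every stochastic matrix $P$, and every cost $f$ with these data.*

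(a) *For $0<\varepsilon\le\varepsilon_0$, the set $\{x\in(0,1)^n:\operatorname{osc}s\le\varepsilon\}$ is forward invariant. The threshold law holds on it, with index $\sigma(\frac1n\sum_vs_v)$ and displacement $C\varepsilon$.*

(b) *If $P$ is irreducible, then every optimal control from every $x(0)\notin\{\mathbf 0,\mathbf 1\}$ behaves in one of two ways:*

- *After a finite time $\pi_B=0$, and $x(t)\to\mathbf 0$.*
- *After a finite time the state stays on a holding surface of part (a). Then $x(t)\to h_j\mathbf 1$ for some $j$, and $\pi_B(t)\to u_B$, both exponentially fast.*

The proof is in Appendices B and D. The times and rates in (b) may depend on the network and the trajectory.

The implication is that a strongly connected network may affect which outcome the defender chooses, but it cannot create a new outcome. In particular, no optimal trajectory oscillates persistently or leaves the nodes unequally secure in the limit. For $f_B(i)=1-i$, the only outcomes are $\mathbf 0$ and $i_2\mathbf 1$ when $c<c^*$, and only $\mathbf 0$ when $c>c^*$.

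## 6 Conclusion

We have corrected the infinite-horizon threshold theorem of [1] and extended it, for regular data, to nonlinear costs and to networks.

Several problems remain. First, $\varepsilon_0$ comes from a compactness argument, and an explicit value would be useful. Second, on poorly connected networks we do not describe the optimal control while the nodes are still far from equally secure. Third, we have not treated node-dependent controls or strategic attackers.

## A Proof of Proposition 1

In all appendices, let

$$m=\alpha_R-b,\qquad M=a-\alpha_R,\qquad \kappa=\frac{k_B}{a-b},\qquad c=\kappa z.$$

We use $\beta=\alpha_B-\alpha_R\in[-m,M]$ as the control. Then $k_B\pi_B=\kappa\beta+k_Bu_B$, and we drop the constant term. Put $F=f_B\circ\sigma$ and $G(\theta)=F(\theta)+c\theta$, so that $G'(\theta)=-F_B(\sigma(\theta))/(a-b)$.

With $i_B=\sigma(\theta)$, the well-mixed dynamics are $\dot\theta=\beta$. Integration by parts gives the cost

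$$J_0(\theta,\beta)=-\kappa\theta+\int_0^\infty e^{-zt}G(\theta(t))\,dt,\qquad \theta(0)=\theta.$$

Let $W(\theta)$ be the minimum of the last integral. It is continuous in $\theta$. Define

$$\phi_0(\theta,\beta)=\int_0^\infty e^{-zt}G'(\theta(t))\,dt, \tag{6}$$

which is jointly continuous, and write $\phi_0(t)$ for its value on the tail from time $t$. Then $\dot\phi_0=z\phi_0-G'(\theta)$.

The derivative of $J_0$ in a direction $\delta\beta$ is $\int_0^\infty e^{-zt}\phi_0(t)\delta\beta(t)\,dt$. An optimal control therefore equals $M$ where $\phi_0<0$ and $-m$ where $\phi_0>0$. Consequently $H=G(\theta)+\min(M\phi_0,-m\phi_0)$ satisfies $\dot H=z(H-G)$ almost everywhere. Since $H$ grows at most linearly, $H=zW$. Thus every optimal control satisfies

$$\max(-M\phi_0,\,m\phi_0)=G(\theta)-zW(\theta). \tag{7}$$

The right side vanishes exactly at the *holding points*, the log-odds of the holding levels. Away from these points $\phi_0$ cannot change sign, so an optimal trajectory moves at full speed in one direction.

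At a holding point, $G'=z\phi_0=0$. Also $G''\ge0$ there, since otherwise moving slightly and stopping would lower $G$. Finally, $F'\to0$ at $\pm\infty$ and the speed is bounded. We can therefore fix $L$ such that

$$\phi_0(\theta,\beta)\ge\kappa/2\quad\text{for all }\beta\text{ and all }|\theta|\ge L-1. \tag{8}$$

**Part (b).** The holding points form a compact set of nondegenerate critical points of $G$. So there are finitely many, $\theta_1<\dots<\theta_r$, and $G''(\theta_j)>0$. By regularity, an optimal trajectory stops at the first one it meets. Above $\theta_r$, or everywhere if $r=0$, it descends, because ascending forever contradicts (8).

Set $\theta_0=-\infty$. In $(\theta_{j-1},\theta_j)$, let $\mathcal U$ and $\mathcal D$ be the sets from which ascent and descent, respectively, are optimal. They are relatively closed and cover the interval. No point of $\mathcal U$ lies strictly below a point of $\mathcal D$, since concatenation would give an optimal trajectory that reverses direction.

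The set $\mathcal D$ cannot accumulate at $\theta_j$, since the limit would be an optimal trajectory leaving $\theta_j$. Likewise $\mathcal U$ cannot accumulate at $\theta_{j-1}$, where for $j=1$ we use (8). Both sets are therefore nonempty, and they meet in exactly one point $\tau_j$. Take $g_j=\sigma(\tau_j)$ and $h_j=\sigma(\theta_j)$.

**Part (a).** By Sard's theorem, almost every $c>0$ is a regular value of $-F'$. Near such a value, $G$ has finitely many critical points, all nondegenerate and $C^1$ in $c$.

Suppose regularity fails at some $c$ in this neighborhood. By (7), there is a holding point $\theta_*$ from which a full-speed move is also optimal. We may take this move either to stop at another critical point or to descend forever.

For each of these finitely many moves, let $\Xi(c)$ be its cost minus the cost of holding $\theta_*(c)$. When both are optimal, the terms of $\Xi'$ due to the moving endpoints vanish, because $G'=0$ at the endpoints and $\phi_0=0$ at $\theta_*$. Hence

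$$\Xi(c)=0,\qquad \Xi'(c)=\int_0^\infty e^{-zt}(\theta(t)-\theta_*)\,dt\ne0.$$

Such values of $c$ are isolated, so there are only countably many.

**Part (c).** Here $G'=c-\sigma'$. If $c\ge1/4$, then $G$ is strictly increasing and there is no holding point.

Let $c<1/4$. The point $\sigma^{-1}(i_1)$ has $G''<0$, so the only candidate is $s_2=\sigma^{-1}(i_2)>0$. By (7) and (8), an optimal trajectory that leaves $s_2$ descends forever. Let $\omega(s)$ be the function maximized in (4). Integration by parts gives

$$\int_0^\infty e^{-zt}G(s_2-mt)\,dt-\frac{G(s_2)}z=\frac m{z^2}\big(\omega(s_2)-\sigma'(s_2)\big).$$

So holding is uniquely optimal if $\omega(s_2)>\sigma'(s_2)$, and is not optimal if $\omega(s_2)<\sigma'(s_2)$.

We have $(m/z)\omega'=\sigma'-\omega$. This function is positive on $(-\infty,0]$, and at each positive zero its derivative is $\sigma''<0$. Since $\omega\to0$ at $+\infty$, it has exactly one zero $s^*>0$. Therefore $c^*=\omega(s^*)=\sigma'(s^*)<1/4$, and $\omega(s_2)-\sigma'(s_2)$ has the sign of $s_2-s^*$, which is the sign of $c^*-c$. The description of $g_1$ follows from part (b). □

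## B A Perturbation Lemma

Let $E$ be a finite-dimensional normed space and write $X=(\theta,\zeta)\in\mathbb R\times E$. Consider the system

$$\dot X=Y_0(X)+\beta Y_1(X),\qquad Y_0=(p_0,Z_0),\quad Y_1=(1+p_1,Z_1), \tag{9}$$

on a closed, forward invariant set $\Omega\subset\{\|\zeta\|\le1\}$. The cost is

$$J(X,\beta)=\int_0^\infty e^{-zt}(\Phi+\kappa\beta)\,dt,\qquad \Phi=F(\theta)+q(X).$$

All functions are $C^3$ near $\Omega$. Let $\Omega_L=\Omega\cap\{|\theta|\le L\}$.

The logarithmic norm of a linear map $A$ is $\lim_{t\downarrow0}(\|\mathrm{Id}+tA\|-1)/t$. It is convex in $A$, agrees with that of the adjoint, and bounds the growth rate of solutions of $\dot y=Ay$. We assume the following.

**(H1)** The line $\zeta=0$ lies in $\Omega$, and $p_i,Z_i,q$ vanish on it. Any two points of $\Omega$ are joined by a smooth path in $\Omega$ along which $\theta$ is monotone and $\zeta$ is affine.

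**(H2)** On $\Omega$, the functions $p_0,p_1,q$ are $O(\varepsilon)$. On $\Omega_L$, so are their derivatives up to order three, while $Z_0,Z_1$ and their derivatives up to order three are $O(1)$.

**(H3)** On $\Omega_L$, the logarithmic norm of $D_\zeta Z_0$ is at most $C\varepsilon$.

**(H4)** There are seminorms $N_X$ on $E$, locally bounded in $X$, with $N_X(Z_1(X))\le C$ on $\Omega$ and $N_X\le C\|\cdot\|$ on $\Omega_L$. Along any trajectory, every solution $(\vartheta,\eta)$ of the linearization of (9) satisfies, with $N=N_{X(t)}(\eta(t))$,

$$|\dot\vartheta|+|Dq\,(\vartheta,\eta)|\le C\varepsilon(|\vartheta|+N),\qquad \dot N\le C\varepsilon N+C|\vartheta|.$$

**Lemma 1.** *Let the data be regular, assume (H1)–(H4), and let $\varepsilon$ be small enough in terms of the data. Then the threshold law holds on $\Omega$, with index $\sigma(\theta)$ and displacement $C\varepsilon$. On the $j$-th holding surface, $|\theta-\theta_j|+|\beta|\le C\varepsilon\|\zeta\|$.*

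*Proof.* **Step 1: The costate.** With the constant $C$ of (H4) and small $\varepsilon$, the quantity $|\vartheta|+\frac z{4C}N$ grows at rate at most $z/2$. Hence

$$|\vartheta(t)|+N(t)+\varepsilon^{-1}|\vartheta(t)-\vartheta(0)|\le Ce^{zt/2}\big(|\vartheta(0)|+N(0)\big).$$

We may therefore differentiate $J$ under the integral sign, and $\lambda=D_XJ$ is continuous in $X$. By (H2), $\theta(t)$ is within $C\varepsilon t$ of the well-mixed trajectory with the same control. As $F'$ and $F''$ are bounded, we get $|J-J_0|\le C\varepsilon$ and

$$\lambda(\vartheta,\eta)=\big(\phi_0(\theta,\beta)-\kappa\big)\vartheta+O(\varepsilon)\big(|\vartheta|+N_X(\eta)\big). \tag{10}$$

Define the switching function $\phi=\kappa+\lambda Y_1$. By (10), $\phi=\phi_0+O(\varepsilon)$ on $\Omega$. On $\Omega_L$, the components of $\lambda$ satisfy $\lambda_\theta=\phi_0-\kappa+O(\varepsilon)$ and $\lambda_\zeta=O(\varepsilon)$. These estimates hold for every control.

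Evaluated on the tails of a trajectory, $\lambda$ solves

$$\dot\lambda=z\lambda-D\Phi-\lambda(DY_0+\beta DY_1). \tag{11}$$

Let $t$ be a Lebesgue point of $\beta$, and replace $\beta$ by a constant $\beta'$ on $[t-h,t]$. The cost changes by $he^{-zt}(\beta'-\beta(t))\phi(t)+o(h)$. So an optimal control equals $M$ where $\phi<0$ and $-m$ where $\phi>0$.

**Step 2: Localization.** By (7), we can choose $c_0>0$ and then $\gamma\in(0,1)$ such that:

- the *holding windows* $|\theta-\theta_j|\le\gamma$ and the *indifference windows* $|\theta-\tau_j|\le\gamma$ are pairwise disjoint;
- $G''\ge c_0$ on the holding windows;
- $|\phi_0|\ge2c_0$ for well-mixed optimal controls that start in an indifference window;
- $8\gamma\sup|G''|\le c_0z$.

We claim that, for small $\varepsilon$, every optimal pair $(X,\beta)$ has two properties. In an indifference window, $|\phi|\ge c_0$. Outside the interiors of all windows, $\phi$ is nonzero and has the same sign as in the well-mixed problem.

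For $|\theta|\ge L$, this follows from (8). If it failed for $|\theta|\le L$, there would be systems and optimal pairs violating it with $\varepsilon\to0$. Pass to a subsequence along which $(\theta,\beta)$ converges. Since $|J-J_0|\le C\varepsilon$, the limit is optimal for the well-mixed problem, and $\phi$ converges to its $\phi_0$. This contradicts (7), Proposition 1(b) and the choice of windows. Only $(\theta,\beta)$ has to converge, so the dimension of $E$ plays no role.

Thus $\phi$ vanishes only inside holding windows. An optimal trajectory cannot leave such a window, because it moves inward at both ends. A trajectory that never enters one has constant control. By (8), that control is $-m$, and $\theta\to-\infty$.

**Step 3: The switching function never leaves zero.** Write $[V,Y]=DY\,V-DV\,Y$ and $Y_2=[Y_0,Y_1]$. For any vector field $Y$, (11) gives

$$\tfrac d{dt}(\lambda Y)=z\lambda Y-D\Phi\,Y+\lambda[Y_0+\beta Y_1,Y].$$

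Consequently

$$\dot\phi=z\phi-\psi,\qquad \dot\psi=A_0+\beta A_1, \tag{12}$$

where

$$\begin{aligned}\psi&=c+D\Phi\,Y_1-\lambda Y_2,\\ A_0&=D(D\Phi\,Y_1)Y_0+D\Phi\,Y_2-\lambda\big(zY_2+[Y_0,Y_2]\big),\\ A_1&=D(D\Phi\,Y_1)Y_1-\lambda[Y_1,Y_2].\end{aligned}$$

By (H2), the $\theta$-components of these brackets are $O(\varepsilon)$ in $C^1(\Omega_L)$. So each of

$$\phi-\kappa-\lambda_\theta,\qquad \psi-G'(\theta),\qquad A_0,\qquad A_1-G''(\theta) \tag{13}$$

has the form $e_0(X)+\lambda_\theta e_1(X)+\lambda_\zeta e_2(X)$, with $e_0,e_1=O(\varepsilon)$ and $e_2=O(1)$ in $C^1(\Omega_L)$. In particular, all four are $O(\varepsilon)$. In a holding window, therefore, $\dot\psi>0$ where $\phi<0$, and $\dot\psi<0$ where $\phi>0$.

Suppose $\phi(t_1)=0$ and $\phi<0$ on a maximal interval $(t_1,t_2)$. By (12), $\phi$ is $C^1$ and $\psi(t_1)\ge0$. Then $\psi>0$ on the interval, so $e^{-zt}\phi$ decreases there. This forces $t_2=\infty$ and $\beta=M$ forever, and the trajectory leaves the window, a contradiction. The case $\phi>0$ is symmetric.

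Moreover, in a holding window $\phi$ must reach zero, since a constant extreme control would leave the window. From then on $\phi=\psi=0$ and $\beta=-A_0/A_1=O(\varepsilon)$. We call this part of the trajectory *singular*.

**Step 4: The holding surfaces.** Take two singular optimal trajectories in the same window, and denote their differences by $\Delta$. Put $U=\|\Delta\zeta\|$ and $\Lambda=\|\Delta\lambda_\zeta\|$. Using the paths of (H1), the difference of each expression in (13) is at most

$$C\varepsilon\big(|\Delta\theta|+|\Delta\lambda_\theta|+U\big)+C\Lambda.$$

The equations $\phi=0$, $\psi=0$ and $\beta=-A_0/A_1$, together with $G''\ge c_0$, then give

$$|\Delta\lambda_\theta|+|\Delta\theta|+|\Delta\beta|\le C(\varepsilon U+\Lambda). \tag{14}$$

The $\zeta$-component of (11) is

$$\dot\lambda_\zeta=z\lambda_\zeta-\lambda_\zeta D_\zeta(Z_0+\beta Z_1)-D_\zeta q-\lambda_\theta D_\zeta(p_0+\beta p_1). \tag{15}$$

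Subtract the two equations for $\zeta$, and the two copies of (15). In the first difference, the coefficient of $\Delta\zeta$ coming from $Z_0$ is an average of $D_\zeta Z_0$ along a path, so (H3) applies to it. Using $\beta,\lambda_\zeta=O(\varepsilon)$ and (14), we obtain, for a constant $C_1$,

$$\dot U\le C_1\varepsilon U+C_1\Lambda,\qquad \dot\Lambda\ge(z-C_1\varepsilon)\Lambda-C_1\varepsilon U.$$

For small $\varepsilon$, the function $\chi=\Lambda-(4C_1/z)\varepsilon U$ satisfies

$$\dot\chi\ge\tfrac z2\Lambda-2C_1\varepsilon U=\tfrac z2\chi.$$

Since $\chi$ is bounded, it is never positive. With (14), this yields

$$|\Delta\theta|+|\Delta\beta|\le C\varepsilon U,\qquad \dot U\le C\varepsilon U. \tag{16}$$

In particular, a singular trajectory is determined by its initial state.

Let $S_j$ be the set of initial states of singular trajectories in the $j$-th window. By (H1), it contains $(\theta_j,0)$, where $\beta=0$. So (16) gives $|\theta-\theta_j|+|\beta|\le C\varepsilon\|\zeta\|$ on $S_j$. It also shows that $\beta$ is Lipschitz on $S_j$, and that $S_j$ lies on the graph of the $C\varepsilon$-Lipschitz function

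$$\Theta_j(\zeta)=\inf\{\theta'+C\varepsilon\|\zeta-\zeta'\|:(\theta',\zeta')\in S_j\}.$$

As $\|\dot\zeta\|\le C$, the quantity $\theta-\Theta_j(\zeta)$ strictly increases under $\beta=M$ and strictly decreases under $\beta=-m$.

Now take any optimal pair in the window. If $\phi<0$, the trajectory uses $\beta=M$ for a positive time and then reaches $S_j$, so it starts strictly below the graph. If $\phi>0$, it starts strictly above the graph, and if $\phi=0$, it starts on it. Hence the state determines the sign of $\phi$, and the optimal control is unique in the window.

**Step 5: The indifference surfaces.** Call a state in the $j$-th indifference window *ascending* if it has an optimal control with $\phi\le-c_0$, and *descending* if it has one with $\phi\ge c_0$. Every state in the window is of at least one kind.

Let $X=(\theta,\zeta)$ be ascending with control $\beta$, and let $X'=(\theta',\zeta')$ be descending with control $\beta'$. The function $R=J(\cdot,\beta)-J(\cdot,\beta')$ satisfies $R(X)\le0\le R(X')$.

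For a fixed control, $\phi_0$ is Lipschitz in $\theta$ with constant $\sup|G''|/z$. So (10) and the choice of $\gamma$ give $\partial_\theta R\le-c_0$ and $\|D_\zeta R\|\le C\varepsilon$ throughout the window. If $\theta'>\theta$, we integrate along the path of (H1). In either case,

$$\theta'\le\theta+C\varepsilon\|\zeta'-\zeta\|.$$

Define $T_j$ by the same formula as $\Theta_j$, with the ascending states in place of $S_j$. Ascending states lie on or above the graph of $T_j$, and descending states lie on or below it. The state $(\tau_j,0)$ is of both kinds, so $T_j(0)=\tau_j$ and $|T_j-\tau_j|\le C\varepsilon$ on $\Omega$.

A state on the graph is a limit of states of $\Omega$ strictly above it, and of states strictly below it: apply $\beta=M$ or $\beta=-m$ for a short time. The optimal controls of those states stay at $M$, respectively $-m$, for a time that is bounded below. Their limits show that both directions are optimal on the graph.

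Once its direction is chosen, an optimal control is constant until it reaches a holding surface, and it is unique afterward. The threshold law follows, with $\hat g_j=\sigma(T_j(\zeta))$ and $\hat h_j=\sigma(\Theta_j(\zeta))$. □

## C Proof of Theorem 1

Let $\theta=\sigma^{-1}(\bar x)$, $\zeta=\xi$ and $\nu=\bar x(1-\bar x)$. Let $E$ be the space of vectors of $\mu$-mean zero, with norm $\operatorname{osc}$, and let $\Pi$ be the orthogonal projection onto $E$. On $E$ we have $\|\cdot\|_2\le\|\cdot\|_\infty\le\operatorname{osc}$. Let $\Omega$ be the image of $[0,1]^n\setminus\{\mathbf 0,\mathbf 1\}$.

With products of vectors taken entrywise, (1) reads $\dot x=\alpha_R(Px-x)+\beta(\mathbf 1-x)Px$. Therefore

$$\dot\theta=\beta(1-\rho),\qquad \dot\xi=\alpha_R(P\xi-\xi)+\beta\,\Pi[(\mathbf 1-x)Px]. \tag{17}$$

This is (9) with $p_0=q=0$ and $p_1=-\rho$. Since $x\in[0,1]^n$, we have $\|\xi\|_2^2\le\nu$, and hence $|\rho|\le\varepsilon$.

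**Hypotheses (H1)–(H3).** Segments in the cube provide the paths in (H1). The bilinear form $\langle\cdot,P\cdot\rangle$ has norm at most $\varepsilon$ on $E$, and $1/\nu$ has bounded derivatives for $|\theta|\le L$. Entrywise multiplication, $P$ and $\Pi$ are bounded in $\|\cdot\|_\infty$. This gives (H2). Stochastic matrices do not increase $\operatorname{osc}$, which gives (H3).

**Hypothesis (H4).** Take $N_X(\eta)=\|\eta\|_2\|\xi\|_2/\nu$. On $\Omega_L$, this is at most $C\operatorname{osc}\eta$. The vector $(\mathbf 1-x)Px$ has entries in $[0,1]$ and mean $\nu(1-\rho)\le2\nu$. So $\|Z_1\|_2^2\le2\nu$ and $N_X(Z_1)\le\sqrt2$.

Rewriting and linearizing (17) gives

$$\begin{aligned}\dot\xi&=-(\alpha_R+\beta\bar x)\xi+\Pi[(\alpha_B-\beta x)P\xi],\\ \dot\eta&=\Pi\big[-(\alpha_R+\beta Px)\eta+(\alpha_B-\beta x)P\eta\big]-\beta\nu\vartheta(\xi+P\xi),\\ \dot\vartheta&=\beta(1-2\bar x)\rho\,\vartheta-\beta\big(\langle\eta,P\xi\rangle+\langle\xi,P\eta\rangle\big)/\nu.\end{aligned}$$

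The last line gives $|\dot\vartheta|\le C\varepsilon(|\vartheta|+N)$.

The entries of $\alpha_B-\beta x$ and $\alpha_R+\beta Px$ lie in $[0,a]$, and $\dot\nu/\nu=\beta(1-2\bar x)+O(\varepsilon)$. Taking inner products with $\xi$ and $\eta$, we find

$$\frac d{dt}\frac{\|\xi\|_2}\nu\le\big(-\alpha_B(1-\bar x)-\alpha_R\bar x+C\varepsilon\big)\frac{\|\xi\|_2}\nu,$$

$$\frac d{dt}\|\eta\|_2\le C\varepsilon\|\eta\|_2+C\nu\|\xi\|_2|\vartheta|.$$

Hence $\dot N\le C\varepsilon N+C\|\xi\|_2^2|\vartheta|$, which proves (H4). Lemma 1 now gives the threshold law.

**Proof of (5).** Consider a singular trajectory. Since $q=p_0=0$ and $\beta,D_\zeta p_1=O(\varepsilon)$, equation (15) gives

$$\tfrac d{dt}\|\lambda_\zeta\|\ge(z-C\varepsilon)\|\lambda_\zeta\|-C\varepsilon^2.$$

As $\lambda_\zeta$ is bounded, it follows that $\lambda_\zeta=O(\varepsilon^2)$. From $\phi=\psi=0$, we have $\lambda_\theta=-\kappa+O(\varepsilon)$ and $F'(\theta)=-\kappa z+O(\varepsilon)$. The $\theta$-component of $Y_2$ is

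$$-\frac{\alpha_R}\nu\big(\langle P\xi-\xi,P\xi\rangle+\langle\xi,P^2\xi-P\xi\rangle\big)=2\alpha_R\rho+O(\varepsilon^2).$$

Therefore

$$0=\psi=c+F'(\theta)(1-\rho)-\lambda Y_2=G'(\theta)+\kappa(z+2\alpha_R)\rho+O(\varepsilon^2).$$

Multiplying by $a-b$ gives (5). □

## D Proof of Theorem 2

In log-odds, (1) becomes

$$\dot s_v=\beta+Q_v,\qquad Q_v=\sum_uP_{vu}\Gamma(s_u,s_u-s_v), \tag{18}$$

where

$$\Gamma(s,d)=\alpha_B(1-\sigma(s))(e^d-1)+\alpha_R\sigma(s)(1-e^{-d}).$$

Note that $\Gamma(s,0)=0$ and $\partial_d\Gamma\ge0$. So $\tilde s=s-\mathbf 1\int_0^t\beta$ obeys

$$\dot{\tilde s}_v=\sum_uw_{vu}(t)(\tilde s_u-\tilde s_v) \tag{19}$$

with $w_{vu}\ge0$. Its maximum is nonincreasing and its minimum is nondecreasing. In particular, $\operatorname{osc}s$ is nonincreasing. If $\operatorname{osc}s\le D$, then

$$\alpha_Re^{-D}x_uP_{vu}\le w_{vu}\le ae^DP_{vu}. \tag{20}$$

**Part (a).** Write $s=\theta\mathbf 1+\varepsilon\zeta$, where $\zeta$ lies in the space $E$ of zero-sum vectors with norm $\operatorname{osc}$. The set $\Omega=\{\operatorname{osc}\zeta\le1\}$ is convex and forward invariant. If $\Pi$ subtracts the arithmetic mean, then

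$$\dot\theta=\beta+\tfrac1n\textstyle\sum_vQ_v,\qquad \dot\zeta=\Pi Q/\varepsilon,\qquad q=f(\sigma(\theta\mathbf 1+\varepsilon\zeta))-F(\theta).$$

This system is affine in $\beta$ and satisfies (H1).

The functions $Q$ and $q$, and their derivatives in $\theta$, vanish at $\zeta=0$. Each derivative in $\zeta$ contributes a factor $\varepsilon$. Thus $Q$, $q$ and their derivatives up to order three are $O(\varepsilon)$ in $\|\cdot\|_\infty$, uniformly on $\Omega$. This proves (H2).

Since $\partial_s\Gamma=O(\varepsilon)$ on $\Omega$,

$$\varepsilon^{-1}(D_\zeta Q\,\eta)_v=\sum_uP_{vu}\,\partial_d\Gamma(s_u,s_u-s_v)\,(\eta_u-\eta_v)+O(\varepsilon)\operatorname{osc}\eta.$$

The sum is a Markov generator applied to $\eta$, and the flow of such a generator does not increase $\operatorname{osc}$. So $D_\zeta(Z_0+\beta Z_1)$ has logarithmic norm at most $C\varepsilon$, for every $\beta$ and on all of $\Omega$. This gives (H3), and also (H4) with $N_X=\operatorname{osc}$. Lemma 1 proves (a).

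**Part (b).** We first reduce to an interior initial state. Let $y=\mathbf 1-x$. If $y_v(t)=0$ for some $t>0$, then $y_v=0$ on $[0,t]$, because $\dot y_v\ge-ay_v$. Equation (1) then forces $(Py)_v=0$ on $[0,t]$. By irreducibility $y(0)=\mathbf 0$, which is excluded. So $y(t)>0$ for all $t>0$.

If $\alpha_B\equiv0$, then $\pi_B\equiv0$ and $y$ is nondecreasing. Thus $\dot x_v=-\alpha_Rx_v(Py)_v$ gives $x\to\mathbf 0$, as required.

Otherwise, choose $t$ such that $\alpha_B>0$ on a set of positive measure in every left neighborhood of $t$. The same reasoning shows that $x_v(t)=0$ implies $(Px)_v(t)=0$. So $x(t)\in(0,1)^n$. We restart at this time and put $D=\operatorname{osc}s(0)$. From here on, constants may depend on the network and the trajectory.

*Case 1: $x(t)\not\to\mathbf 0$.* Both $\operatorname{osc}s$ and $\dot s$ are bounded. So there are infinitely many disjoint unit intervals on which all $x_u$ exceed a fixed positive number.

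By (20), on these intervals the generator in (19) dominates $c_1P-c_2\,\mathrm{Id}$ entrywise, for fixed $c_1,c_2>0$. The transition matrix over each interval is stochastic and dominates the strictly positive matrix $e^{-c_2}e^{c_1P}$. It therefore contracts $\operatorname{osc}$ by a fixed factor smaller than one.

Hence $\operatorname{osc}s\to0$, and part (a) applies after a finite time. As $x\not\to\mathbf 0$, the trajectory ends on a holding surface. There all $x_u$ are bounded below, so the contraction holds on every unit interval and $\operatorname{osc}s$ decays exponentially. By Lemma 1, $|\theta-\theta_j|+|\beta|\le C\operatorname{osc}s$. This gives the second alternative.

*Case 2: $x(t)\to\mathbf 0$.* Since $\tilde s$ is bounded, $\int_0^t\beta\to-\infty$. By (19), all nearby trajectories with the same control tend to $\mathbf 0$ uniformly.

Along them, the Jacobian of (18) is a Markov generator plus the matrix $(P_{vu}\partial_s\Gamma)$, whose norm tends to zero. For large $t$, the linearized flow from time $t$ to time $t'$ therefore has $\|\cdot\|_\infty$-norm at most $e^{z(t'-t)/2}$. So the differentiation and the needle variation of Appendix B, Step 1, apply in the coordinates $s$. The switching function is

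$$\phi=\kappa+\sum_v\lambda_v\frac{(Px)_v}{x_v}.$$

The ratios $(Px)_v/x_v$ are at most $e^D$. The gradient of $f(\sigma(s))$ tends to zero along the trajectory, so $\lambda(t)\to0$. Thus $\phi(t)\to\kappa>0$, and $\pi_B=0$ after a finite time. This is the first alternative. □
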